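# How Well Does a Lattice Quantizer Decode? The Exact Limit Set by the Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-update federated learning, one lattice is both the quantizer and the channel code, and a decoding failure costs its squared distance. We ask what the second moment of the lattice alone guarantees about this cost. Consider all lattices, in all dimensions, with normalized second moment at most $\Gamma/(2\pi e)$, under Gaussian noise whose variance is a fraction $x<1$ of the Poltyrev limit. We prove that the supremum of the minimum mean squared decoding error, relative to the noise variance, is exactly the root $\beta$ of
$$\beta x+(1-\beta)\,x^{-\beta/(1-\beta)}=\Gamma .$$
For nearest-point decoding, the supremum lies between $2\beta$ and $4\beta$. All quantization-good lattices share one limiting error curve. We also show that goodness for quantization and goodness for Gaussian channel coding imply each other, up to modifications of the lattice that cost zero rate.

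## I. Introduction

Lattice codes let a wireless server decode a sum of quantized model updates without decoding the summands. In the FedCPU scheme of Azimi-Abarghouyi and Varshney [1], each device rounds its update to a lattice and transmits the resulting point. The server rounds its equalized observation to the same lattice. A wrong decision adds an error vector to the global model, so learning is affected by the mean squared error (MSE) of the decoder.

Remark 6 of [1] regards this quantity as intractable, and the convergence analysis there omits it. The discussion of the experiments in [1] suggests that a smaller second moment lowers the decoding error as well as the quantization error. As a general statement about error probability, this fails: appending one scalar coordinate to a good quantizer barely changes its second moment, but keeps the error probability bounded away from zero.

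That example says nothing about MSE. We therefore ask: *must a good lattice quantizer decode well in mean square, and exactly how well?*

### A. Prior Work

Lattices that are good for the additive white Gaussian noise (AWGN) channel exist [2], as do lattices that are good for quantization [3]. Random ensembles have both properties [4], [5], but each property is proved separately. Quantization goodness also required its own proof for LDA lattices [6] and polar lattices [7]. In [8], probabilistic shaping is shown to achieve capacity from AWGN goodness alone, without requiring quantization goodness. We know of no earlier bound on the decoding MSE of an arbitrary lattice that uses only its volume and second moment and vanishes for good quantizers.

For unstructured codes, the relation between source and channel coding is studied in [9], and transportation methods appear in [10], [11]. Our main lemma is a Gaussian small-ball estimate in the tradition of [12]. It combines Caffarelli's theorem [13] with the Poincaré inequality, as is done in [14]. That symmetry improves Talagrand's inequality [15] is known from [16].

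For the converse, we borrow the heat-flow length argument of [17] and the induction over stable lattices of [18], [19]. Related uses of log-concavity for stable lattices appear in [20].

### B. Key Contributions

*Exact Worst-Case Error:* Theorems 1 and 3 determine the largest minimum MSE compatible with a given second moment. For the nearest-point decoder, they determine the worst case within a factor of two.

*Universal Error Curve:* Theorem 2 gives the limiting decoding MSE of every quantization-good sequence, on both sides of the Poltyrev limit.

*Equivalence of Goodness:* By Theorem 4, every quantization-good sequence has AWGN-good sublattices of subexponential index. Conversely, every AWGN-good sequence becomes quantization-good after contractions that change the volume subexponentially. For stable lattices, no contraction is needed.

## II. System Model

### A. Setup

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice. Let $Q_\Lambda$ be its nearest-point map, with ties broken in a translation-invariant way. In FedCPU, device $k$ sends a scaled version of a point $\overline w_k\in\Lambda$. For a real channel matrix $\mathbf H$, an equalizer $\mathbf b$ and an integer vector $\mathbf a$, the decoder input is
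$$\sum_k a_k\overline w_k+\sum_k(\mathbf H^\top\mathbf b-\mathbf a)_k\,\overline w_k+z_t. \tag{1}$$
Here $z_t\sim\mathcal N(0,tI)$ and, in the normalization of [1], $t=(1+2\sigma_{\rm q}^2)\|\mathbf b\|^2/\mathrm{SNR}$.

The first sum is a lattice point. The second vanishes under zero forcing, and the decoding error is then $Q_\Lambda(z_t)$. Section V also treats other equalizers. All logarithms are natural.

### B. Lattice Preliminaries

The Voronoi region is
$$\mathcal V=\{y:\langle y,\lambda\rangle\le\|\lambda\|^2/2\ \text{ for all }\lambda\in\Lambda\}.$$
Let $u$ be uniform on $\mathcal V$.

**Definition 1.** The second moment, the Poltyrev limit and their ratio are
$$\sigma_{\rm q}^2=\frac{\mathbb E\|u\|^2}{n},\qquad v=\frac{\mathrm{vol}(\mathcal V)^{2/n}}{2\pi e},\qquad \Gamma=\frac{\sigma_{\rm q}^2}{v}.$$
A sequence of lattices with $n\to\infty$ is *quantization-good* if $\Gamma\to1$. It is *AWGN-good* if $\mathbb P(z_{xv}\notin\mathcal V)\to0$ for every fixed $x\in(0,1)$.

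The relative entropy of $u$ with respect to $z_v$ is $n(\Gamma-1)/2$, so $\Gamma\ge1$. Talagrand's inequality [15] bounds the squared Wasserstein distance to $\mathcal N(0,vI)$ by $2v$ times the relative entropy. Hence there is a coupling with
$$\mathbb E\|u-z_v\|^2\le nv(\Gamma-1). \tag{2}$$

Let $\gamma_t$ be the density of $z_t$, and put
$$p_t(y)=\mathrm{vol}(\mathcal V)\sum_{\lambda\in\Lambda}\gamma_t(y-\lambda),\qquad m_t=-t\nabla\log p_t .$$
Then $p_t$ is the density of $z_t \bmod\Lambda$ relative to the uniform law, and $m_t(z_t)=\mathbb E[z_t\mid z_t\bmod\Lambda]$.

**Definition 2.** The nearest-point MSE and the minimum MSE are
$$\mathcal E(t)=\frac1n\mathbb E\|Q_\Lambda(z_t)\|^2,\qquad \mathcal M(t)=\frac1n\mathbb E\|z_t-m_t(z_t)\|^2 .$$

A decoder that commutes with lattice translations subtracts a periodic function from its input. The soft decoder $y\mapsto y-m_t(y)$ is therefore optimal among such decoders. In particular, $\mathcal M\le\mathcal E$. We write
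$$k(t)=1-\frac{\mathcal M(t)}t=\frac{\mathbb E\|m_t(z_t)\|^2}{nt}\in(0,1).$$

### C. Equivocation

The function
$$\varphi_t(y)=\log\frac{p_t(y)}{\mathrm{vol}(\mathcal V)\gamma_t(y)}=\log\sum_{\lambda\in\Lambda}e^{(\langle y,\lambda\rangle-\|\lambda\|^2/2)/t} \tag{3}$$
is nonnegative and convex, with gradient $(y-m_t(y))/t$. Define
$$\mathsf h(t)=\frac1n\mathbb E\varphi_t(z_t),\qquad \mathsf d(t)=\frac1n\mathbb E\log p_t(z_t).$$
Thus $n\mathsf h$ is the conditional entropy of $z_t$ given its coset, and $n\mathsf d$ is the relative entropy of that coset with respect to the uniform law.

We have $\mathsf h(t)-\mathsf d(t)=\frac12\log(t/v)$ and $\mathsf h(0^+)=\mathsf d(\infty)=0$. The heat equation $\partial_tp_t=\frac12\Delta p_t$ gives de Bruijn's identity $\mathsf d'=-k/(2t)$. Therefore
$$\mathsf d(t)=\int_t^\infty\frac{k(s)}{2s}\,ds,\qquad \mathsf h(t)=\int_0^t\frac{1-k(s)}{2s}\,ds. \tag{4}$$
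We denote the equivocation rate at the Poltyrev limit by $\delta=\mathsf h(v)=\mathsf d(v)$.

## III. Decoding Error from the Second Moment

### A. Upper Bound

For $0<x<1$ and $0\le\beta<1$, let
$$\psi(x)=x-1-\log x,\qquad F_x(\beta)=\beta x+(1-\beta)x^{-\beta/(1-\beta)}.$$
With $y=x^{-\beta/(1-\beta)}\ge1$, differentiation gives $F_x'(\beta)=y\,\psi(x/y)\ge\psi(x)>0$. So $F_x$ increases from $1$ to $\infty$, and $F_x(\beta)=\Gamma$ has a unique root $\beta_*(\Gamma,x)$. It satisfies
$$\beta_*(\Gamma,x)\le\frac{\Gamma-1}{\psi(x)}. \tag{5}$$

**Theorem 1.** *For every lattice in every dimension, and every $0<t<v$,*
$$\mathcal M(t)\le t\,\beta_*(\Gamma,t/v),\qquad \mathcal E(t)\le4t\,\beta_*(\Gamma,t/v).$$

The proof uses two lemmas. The first shows that a large decoding error keeps the noise far from every shrunken copy of $\mathcal V$. The second converts these distances into a bound on Gaussian measure.

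**Lemma 1.** *For $0<r<1$ and $y\in\mathbb R^n$,*
$$(1-r)\|Q_\Lambda(y)\|\le2\,\mathrm{dist}(y,r\mathcal V), \tag{6}$$
$$(1-r)^2\,n\mathcal M(t)\le\mathbb E\,\mathrm{dist}(z_t,r\mathcal V)^2. \tag{7}$$

*Proof:* Let $\pi(y)$ be the point of $r\mathcal V$ closest to $y$. Then $\langle\pi(y),\lambda\rangle\le r\|\lambda\|^2/2$ for all $\lambda\in\Lambda$. For $\lambda=Q_\Lambda(y)$ we also have $\langle y,\lambda\rangle\ge\|\lambda\|^2/2$. Subtracting and applying Cauchy–Schwarz gives (6).

Next, let $z=z_t$, and let $z'$ be a conditionally independent copy of $z$ given its coset. Then $\lambda=z-z'$ lies in $\Lambda$, and
$$\mathbb E[\lambda\mid z]=z-m_t(z),\qquad \mathbb E\langle z,\lambda\rangle=\tfrac12\mathbb E\|\lambda\|^2=n\mathcal M(t).$$
Consequently,
$$(1-r)\,n\mathcal M(t)\le\mathbb E\langle z-\pi(z),\lambda\rangle=\mathbb E\langle z-\pi(z),\,z-m_t(z)\rangle .$$
Cauchy–Schwarz gives (7). ∎

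**Lemma 2.** *Let $C\subset\mathbb R^n$ be an origin-symmetric convex body, let $g\sim\mathcal N(0,I)$, and let $\alpha\ge0$. Suppose that*
$$\mathbb E\,\mathrm{dist}(g,rC)^2\ge\alpha(1-r)^2\quad\text{for all }0<r<1.$$
*Then $\mathbb P(g\in rC)\le e^{-\alpha\psi(r^2)/2}$ for all $0<r<1$.*

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* Put $x=t/v$ and
$$\beta=\max\{\mathcal M(t)/t,\ \mathcal E(t)/(4t)\}.$$
We have $\beta<1$, because $k>0$, $\|Q_\Lambda(y)\|\le2\|y\|$, and $Q_\Lambda$ vanishes near the origin.

By Lemma 1, the body $C=\mathcal V/\sqrt t$ satisfies the hypothesis of Lemma 2 with $\alpha=n\beta$. For $\tau>t$, the choice $r=\sqrt{t/\tau}$ gives
$$\mathbb P(z_\tau\in\mathcal V)\le e^{-n\beta\psi(t/\tau)/2}.$$
On the other hand, Jensen's inequality gives
$$\mathbb P(z_\tau\in\mathcal V)=\mathrm{vol}(\mathcal V)\,\mathbb E\gamma_\tau(u)\ge(ev/\tau)^{n/2}e^{-n\sigma_{\rm q}^2/(2\tau)}.$$
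Comparing the two bounds,
$$\beta\Big(\frac t\tau-1-\log\frac t\tau\Big)\le\frac{\sigma_{\rm q}^2}\tau-1-\log\frac v\tau .$$
Choose $\tau=vx^{-\beta/(1-\beta)}\ge v$. The logarithms cancel, leaving $\beta t+(1-\beta)\tau\le\sigma_{\rm q}^2$. This is $F_x(\beta)\le\Gamma$. ∎

**Remark 1.** Suppose a lattice is within $0.1$ dB of the ideal second moment and operates $3$ dB below its Poltyrev limit. Then $\beta_*<0.11$, so soft decoding removes at least 89% of the noise power, whatever the lattice.

**Remark 2.** Using (2) in place of Lemma 2 gives only $\mathcal M/t\le(\Gamma-1)/(1-\sqrt x)^2$. This is at least twice the right side of (5), and the ratio is unbounded as $x\to0$.

### B. Universal Error Curve

**Lemma 3.** *Every lattice satisfies $\delta\le\sqrt{\Gamma-1}+(\Gamma-1)/2$.*

*Proof:* The argument is in the spirit of [11]. Convexity of $\varphi_v$ means that $\nabla^2\log p_v\succeq-I/v$. Hence
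$$\log p_v(u)\ge\log p_v(z_v)-\frac{\langle m_v(z_v),u-z_v\rangle}{v}-\frac{\|u-z_v\|^2}{2v}.$$
Take expectations under the coupling (2). The left side has nonpositive mean by Jensen's inequality. Since $\mathbb E\|m_v(z_v)\|^2\le nv$, Cauchy–Schwarz completes the proof. ∎

**Theorem 2.** *For every quantization-good sequence and every fixed positive $x\ne1$,*
$$\Big(\frac{\mathcal M(xv)}v,\ \frac{\mathcal E(xv)}v\Big)\longrightarrow\begin{cases}(0,\,0),&x<1,\\(x,\,x+1),&x>1.\end{cases}$$

*Proof:* The case $x<1$ follows from Theorem 1. For $x>1$, scale so that $v=1$ and put $t=x$. The function $k$ is nonincreasing by Lemma 4 in Appendix B. Thus (4) and Lemma 3 give $k(t)\log t\le2\delta\to0$, so $\mathcal M(t)\to t$.

Let $e_t=z_t-Q_\Lambda(z_t)$, and define
$$f(t)=\frac1n\mathbb E\|e_t\|^2=\frac1n\mathbb E\,\mathrm{dist}(z_t,\Lambda)^2.$$
Since $e_t$ depends only on the coset of $z_t$,
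$$\frac1n|\mathbb E\langle z_t,e_t\rangle|=\frac1n|\mathbb E\langle m_t(z_t),e_t\rangle|\le\sqrt{t\,k(t)f(t)}. \tag{8}$$

Now add the same independent $\mathcal N(0,(t-1)I)$ vector to both variables in (2). One remains uniform modulo $\Lambda$, and the other has the law of $z_t$. Distance to $\Lambda$ is 1-Lipschitz, so $|\sqrt{f(t)}-\sigma_{\rm q}|\le\sqrt{\Gamma-1}$. Hence $f(t)\to1$, and (8) gives
$$\mathcal E(t)=t+f(t)-\tfrac2n\mathbb E\langle z_t,e_t\rangle\to t+1.\qquad∎$$

### C. Tightness

**Theorem 3.** *Fix $\Gamma_0>1$ and $0<x<1$, and write $\beta_*=\beta_*(\Gamma_0,x)$. Over all lattices of all dimensions with $\Gamma\le\Gamma_0$,*
$$\sup\frac{\mathcal M(xv)}{xv}=\beta_*,\qquad 2\beta_*\le\sup\frac{\mathcal E(xv)}{xv}\le4\beta_* .$$

*Proof:* Only the lower bounds remain. Take a rational $\beta=j/l\in(0,\beta_*)$. Take $x'<x$ close enough to $x$ that $F_{x'}(\beta)<\Gamma_0$, and put $y=(x')^{-\beta/(1-\beta)}$.

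Let $L$ run through a quantization-good sequence with $v(L)=1$, which exists by [3]. Form the orthogonal product
$$\Lambda=(\sqrt{x'}\,L)^{j}\times(\sqrt y\,L)^{l-j}.$$
Then $v(\Lambda)=1$ and $\Gamma(\Lambda)=\Gamma(L)F_{x'}(\beta)$, which is eventually below $\Gamma_0$.

Both decoders act factor by factor. At noise variance $x$, the first $j$ factors are above their Poltyrev limit and the others are below theirs. Theorem 2 gives
$$\mathcal M(x)\to\beta x,\qquad\mathcal E(x)\to\beta(x+x').$$
Let $x'\uparrow x$, and then let $\beta\uparrow\beta_*$. ∎

## IV. Equivalence of Quantization and Decoding Goodness

**Definition 3.** A lattice is *stable* if $\det(\Lambda')^{1/j}\ge\det(\Lambda)^{1/n}$ for every sublattice $\Lambda'$ of every rank $j\ge1$.

This is the notion used in [18], [19], without normalizing the determinant. It includes the products of the integer, hexagonal and $E_8$ lattices used in [1].

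**Theorem 4.** *For any sequence of lattices with $n\to\infty$, the following are equivalent.*

- *(a) $\delta\to0$.*
- *(b) There are matrices $A$ with $\|A\|_{\rm op}\le1$ and $|\det A|=e^{-o(n)}$ such that $A\Lambda$ is quantization-good.*
- *(c) There are sublattices $\Lambda'\subseteq\Lambda$ of index $e^{o(n)}$ that are AWGN-good.*

*If the lattices are stable, these are also equivalent to each of the following.*

- *(d) The sequence itself is quantization-good.*
- *(e) $\mathcal E(xv)/v\to0$ for every $x\in(0,1)$.*

*Proof:* See Appendix B. ∎

**Remark 3.** Neither modification can be dropped in general. Let $L\subset\mathbb R^n$ have unit volume and be good in both senses [4]. Then $L\times\mathbb Z$ is quantization-good but not AWGN-good, while $L\times n\mathbb Z$ is AWGN-good but not quantization-good. Statement (e) also needs a hypothesis such as stability, since $2L\times2^{-n}\mathbb Z$ satisfies (e) but not (a).

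**Remark 4.** A decoding failure costs at least $d_{\min}^2$, the squared minimum distance. The error probability is therefore at most $4nt\beta_*/d_{\min}^2$. In particular, a quantization-good sequence with $d_{\min}^2/(nv)$ bounded away from zero is itself AWGN-good.

## V. Consequences for FedCPU

The FedCPU server removes the dithers from the decoded point and divides by $\eta\mathbf 1^\top\mathbf a$, where $\eta$ is its normalizing factor. It selects $\mathbf a$ so that the effective noise power per entry is at most a threshold $\theta$.

**Corollary 1.** *Suppose that $\mathbf H^\top\mathbf b=\mathbf a$ and $t\le\theta<v$. Conditionally on the updates and dithers, decoding errors increase the MSE of the aggregate by exactly*
$$\frac{n\,\mathcal E(t)}{(\eta\mathbf 1^\top\mathbf a)^2}\ \le\ \frac{4n\theta\,(\Gamma-1)}{(\eta\mathbf 1^\top\mathbf a)^2\,\psi(\theta/v)} .$$

*Proof:* The error $Q_\Lambda(z_t)$ has mean zero and is independent of the updates and dithers, so the cross term vanishes. Apply Theorem 1 and (5), noting that $t/\psi(t/v)$ increases on $(0,v)$. ∎

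**Corollary 2.** *Let $t<v$, and let $\nu$ be any random vector, possibly dependent on $z_t$, with $\mathbb E\|\nu\|^2\le n\iota$. Then*
$$\frac1n\mathbb E\|Q_\Lambda(z_t+\nu)\|^2\le\frac{4\big(\sqrt{t(\Gamma-1)}+\sqrt\iota\big)^2}{(1-\sqrt{t/v})^2}.$$

*Proof:* Take $r=\sqrt{t/v}$. By (2), $\mathbb E\,\mathrm{dist}(z_t,r\mathcal V)^2\le nt(\Gamma-1)$. Apply (6) and the triangle inequality. ∎

**Remark 5.** Corollary 2 covers any equalizer, with $\nu$ the second sum in (1). More can be said if the normalized updates $w_k$ are independent standard Gaussian vectors. The vectors $\overline w_k-w_k$ are then independent and centered, with power at most $4\sigma_{\rm q}^2$ per entry. Merging the Gaussian part of the interference into $z_t$ leaves $\iota\le4\sigma_{\rm q}^2t$, where $t$ now denotes the merged variance.

## VI. Conclusions

The second moment of a lattice controls its mean squared decoding error, and we found the exact worst case for the optimal decoder. This bounds the term omitted in [1] and shows that the two classical notions of lattice goodness agree up to modifications of zero rate. We did not close the factor of two for the nearest-point decoder. The bounds are worst cases over all dimensions, so direct calculation can do much better for a particular lattice such as $E_8$.

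## Appendix A: Proof of Lemma 2

Put $\Phi(r)=-\log\mathbb P(g\in rC)$ and $\Phi_*(r)=\alpha\psi(r^2)/2$. Fix $r\in(0,1)$.

Let $T$ be the Brenier map from the law of $g$ to its conditional law on $rC$. Caffarelli's theorem [13] states that the Brenier map from a standard Gaussian to a law with log-concave density relative to it is 1-Lipschitz. Hence $N=I-\nabla T(g)$ is almost surely symmetric with eigenvalues in $[0,1]$. The change-of-variables equation is
$$\Phi(r)=\tfrac12\big(\|T(g)\|^2-\|g\|^2\big)-\log\det(I-N)\quad\text{a.s.}, \tag{9}$$
so the eigenvalues are in fact below $1$.

Let $w=\mathbb E\|g-T(g)\|^2$. The map $T$ takes values in $rC$, and it is odd by symmetry and uniqueness. The hypothesis and the Gaussian Poincaré inequality therefore give
$$\alpha(1-r)^2\le w\le\mathbb E\operatorname{tr}N^2. \tag{10}$$

Gaussian integration by parts gives $\mathbb E\|T(g)\|^2=n-2\,\mathbb E\operatorname{tr}N+w$. Differentiating $\mathbb P(g\in rC)=r^n\int_C\gamma_1(ry)\,dy$ gives $-r\Phi'(r)=n-\mathbb E\|T(g)\|^2$. Together with (9), these yield
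$$\Phi=\frac w2+\mathbb E\operatorname{tr}\big[-N-\log(I-N)\big],\qquad -r\Phi'=2\,\mathbb E\operatorname{tr}N-w. \tag{11}$$

We now choose a combination of these two identities for which (10) gives a sharp bound. The function
$$\chi(s)=\frac{-s-\log(1-s)}{s^2}=\sum_{j\ge0}\frac{s^j}{j+2}$$
is increasing and convex on $[0,1)$. Set
$$s_0=1-r,\qquad\kappa=s_0^2\chi'(s_0)>0,\qquad c=\chi(s_0)+\kappa/s_0 .$$
The convex function $\chi(s)+\kappa/s$ has its minimum $c$ at $s_0$. Thus
$$-s-\log(1-s)+\kappa s\ge cs^2\qquad(0\le s<1).$$
Apply this to the eigenvalues of $N$. Since $c\ge\kappa$, the number $c+(1-\kappa)/2$ is positive, and (10) and (11) give
$$\Phi-\frac\kappa2r\Phi'\ \ge\ \frac{1-\kappa}2w+c\,\mathbb E\operatorname{tr}N^2\ \ge\ \Big(c+\frac{1-\kappa}2\Big)\alpha s_0^2 .$$
The last expression equals $\Phi_*-\frac\kappa2r\Phi_*'$, because
$$\Phi_*=\alpha s_0^2\big(\tfrac12+\chi(s_0)\big),\qquad -r\Phi_*'=\alpha(2s_0-s_0^2).$$

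Hence $\Psi=\Phi-\Phi_*$ satisfies $\Psi(r)\ge\frac12\kappa(r)\,r\,\Psi'(r)$ on $(0,1)$. In particular, $\Psi'<0$ wherever $\Psi<0$. If $\Psi(r_0)<0$ for some $r_0$, then $\Psi$ decreases on $[r_0,1)$, and so $\Psi(1)<0$. But $\Psi(1)=\Phi(1)\ge0$. Therefore $\Phi\ge\Phi_*$. ∎

## Appendix B: Proof of Theorem 4

For $S\succ0$, let $\mathcal D(S)$ be the relative entropy of $\mathcal N(0,S)\bmod\Lambda$ with respect to the uniform law, and let $J(S)$ be its Fisher information matrix. The heat equation gives
$$\nabla_S\mathcal D(S)=-\tfrac12J(S). \tag{12}$$
Put
$$\Sigma(t)=tJ(tI)=\frac1t\,\mathbb E[m_t(z_t)m_t(z_t)^\top].$$
Then $\operatorname{tr}\Sigma=nk$ and $\Sigma\preceq I$. Also $\Sigma\succ0$: all Fourier coefficients of $p_t$ are positive, so $p_t$ is constant along no direction.

**Lemma 4.** *We have $t\Sigma'\preceq-2\Sigma(I-\Sigma)$. Consequently, $k$ is nonincreasing, and $t^{-2}(\Sigma^{-1}-I)$ is nondecreasing in the semidefinite order.*

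*Proof:* Fix a vector $\omega$, and write $p=p_t$, $J=J(tI)$ and $\zeta=\langle\omega,\nabla\log p\rangle$. Then
$$\partial_t\zeta=\tfrac12\Delta\zeta+\langle\nabla\log p,\nabla\zeta\rangle.$$
Integration by parts on the torus gives
$$\omega^\top J'\omega=\frac d{dt}\int p\,\zeta^2=-\int p\,\|\nabla\zeta\|^2,\qquad\int p\,\nabla\zeta=-J\omega .$$
The function $\zeta$ is odd, so the Hermite expansion of $\zeta(z_t)$ contains only odd degrees. Its total energy is $\omega^\top J\omega$, and its degree-one energy is $t\|J\omega\|^2$. All remaining degrees are at least three, so
$$t\,\mathbb E\|\nabla\zeta(z_t)\|^2\ge3\,\omega^\top J\omega-2t\|J\omega\|^2 .$$
Thus $t\Sigma'=\Sigma+t^2J'\preceq-2\Sigma+2\Sigma^2$. Multiplying on both sides by $\Sigma^{-1}$ gives $t(\Sigma^{-1})'\succeq2(\Sigma^{-1}-I)$. ∎

**Lemma 5.** *Every lattice satisfies*
$$\sigma_{\rm q}\le1+\Big(2\,\mathsf d(1)+\frac52\int_1^\infty\mathsf d(t)\,t^{1/4}dt\Big)^{1/2}.$$

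*Proof:* Use $f$ and $e_t$ from Section III-B. Inequality (8) holds for every lattice and every $t$. Differentiating under the expectation gives
$$f'=\frac{\mathbb E\langle z_t,e_t\rangle}{nt}\le\sqrt{fk/t},$$
so $(\sqrt f)'\le\sqrt{-\mathsf d'/2}$. Since $f(1)\le1$ and $f(\infty)=\sigma_{\rm q}^2$, Cauchy–Schwarz gives
$$\sigma_{\rm q}-1\le\Big(\frac12\int_1^\infty t^{-5/4}dt\Big)^{1/2}\Big(\int_1^\infty(-\mathsf d')\,t^{5/4}dt\Big)^{1/2}.$$
Integrate the last integral by parts. ∎

**Lemma 6.** *Every stable lattice with $v=1$ satisfies*
$$\mathsf d(t)\le\tfrac14\log(1+t^{-2}),\qquad\mathsf h(t)\le\tfrac14\log(1+t^2).$$

*Proof:* The two bounds are equivalent, since $\mathsf h-\mathsf d=\frac12\log t$. We induct on $n$, following the scheme of [18], [19]. The stable lattices with $v=1$ form a compact set by Mahler's criterion. For fixed $t$, let $\Lambda$ maximize $\mathsf h(t)$ on this set.

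Suppose first that a sublattice $\Lambda_1$ of rank $0<j<n$ attains equality in Definition 3. It is then primitive. Let $\Lambda_2$ be the projection of $\Lambda$ orthogonal to it. A sublattice of $\Lambda_2$ lifts to a sublattice of $\Lambda$ with determinant multiplied by $\det\Lambda_1$. Hence both $\Lambda_1$ and $\Lambda_2$ are stable with $v=1$.

Split $z_t=(z^{(1)},z^{(2)})$ accordingly. The coset of $z_t$ determines $z^{(2)}\bmod\Lambda_2$. Together with $z^{(2)}$, it also determines $z^{(1)}\bmod\Lambda_1$. The chain rule gives
$$n\mathsf h_\Lambda\le j\,\mathsf h_{\Lambda_1}+(n-j)\,\mathsf h_{\Lambda_2},$$
and the induction hypothesis applies.

Suppose next that there is no such sublattice, as is the case when $n=1$. Only finitely many sublattices have determinant below any given bound, so all small volume-preserving deformations of $\Lambda$ remain stable. Thus $tI$ is a local maximum of $\mathcal D$ subject to $\det S=t^n$. By (12), $\Sigma(t)$ is scalar, say $\Sigma(t)=(1+\rho)^{-1}I$ with $\rho>0$.

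Lemma 4 gives $k(s)\le(1+\rho s^2/t^2)^{-1}$ for $s\ge t$, and the reverse inequality for $s\le t$. By (4),
$$\mathsf d(t)\le\tfrac14\log(1+1/\rho),\qquad\mathsf h(t)\le\tfrac14\log(1+\rho).$$
Use the first bound if $\rho\ge t^2$, and the second otherwise. ∎

We now prove the theorem, scaling so that $v(\Lambda)=1$.

**(a) ⇒ (b).** Minimize $\mathcal D(S)+\frac18\log\det S$ over $S\succeq I$. A minimizer exists because the objective is continuous and coercive. Put $A=S^{-1/2}$, so that $\|A\|_{\rm op}\le1$. Comparison with $S=I$ gives
$$\det A\ge e^{-4n\delta},\qquad\mathsf d_{A\Lambda}(1)=\mathcal D(S)/n\le\delta .$$
Every positive semidefinite perturbation of $S$ is feasible, so (12) gives $J(S)\preceq\frac14S^{-1}$. For the lattice $A\Lambda$, this says that
$$\Sigma(1)=S^{1/2}J(S)S^{1/2}\preceq I/4.$$
By Lemma 4, that lattice has $\Sigma(t)\preceq I/4$, and hence $tk'\le-\frac32k$, for all $t\ge1$. Then (4) gives $\mathsf d_{A\Lambda}(t)\le\delta t^{-3/2}$. Since $v(A\Lambda)\ge e^{-8\delta}$, Lemma 5 yields
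$$\Gamma(A\Lambda)\le e^{8\delta}\big(1+\sqrt{12\delta}\big)^2\to1.$$

**(b) ⇒ (a).** The equivocation of $\Lambda$ under the noise $z_1$ equals that of $A\Lambda$ under $Az_1$, whose covariance is at most $I$. Adding independent noise cannot decrease equivocation, as one sees by conditioning on the added noise. By (4) and Lemma 3,
$$\delta(\Lambda)\le\mathsf h_{A\Lambda}(1)\le\delta(A\Lambda)-\tfrac1n\log|\det A|\to0 .$$

**(a) ⇒ (c).** We use random linear hashing. Let $\mathcal L$ be the set of lattice points at least as close to $z_1$ as the origin is. Each contributes a term of at least one to (3), so $|\mathcal L|\le e^{\varphi_1(z_1)}$. With $\ell=n\sqrt\delta+\sqrt n$, Markov's inequality gives $\mathbb P(|\mathcal L|>e^\ell)\le\sqrt\delta$.

Choose a prime $q\in[e^{2\ell},4e^{2\ell}]$. Let $\Lambda'$ be the kernel of a uniformly random homomorphism $\Lambda\to\mathbb Z/q\mathbb Z$. Its index is at most $q=e^{o(n)}$.

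If $\mathcal L$ contains $q\lambda$ for some nonzero $\lambda\in\Lambda$, then by convexity it contains $0,\lambda,\dots,q\lambda$. This is impossible when $|\mathcal L|\le e^\ell$. On that event, each nonzero point of $\mathcal L$ therefore lies in $\Lambda'$ with probability $1/q$.

Some choice of $\Lambda'$ thus has error probability at most $\sqrt\delta+e^{-\ell}$ at variance $1$. Error probability increases with the variance, and $v(\Lambda')\to1$. So these sublattices are AWGN-good.

**(c) ⇒ (a).** Fix $x\in(0,1)$ and put $t=x\,v(\Lambda')$, which is eventually below $1$. Let $\mathcal V'$ and $\varphi$ be the Voronoi region and the function (3) for $\Lambda'$ at variance $t$. Integrating (3) over $\mathcal V'$ shows that
$$\mathbb E\big[e^{\varphi(z_t)}\mathbf 1\{z_t\in\mathcal V'\}\big]=1.$$
Hence $\mathbb P(z_t\in\mathcal V',\ \varphi(z_t)>\log4)\le\frac14$. AWGN goodness then implies that $\mathbb P(\varphi(z_t)\le\log4)\ge\frac14$ eventually.

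The Poincaré inequality gives $\operatorname{Var}\varphi(z_t)\le n\mathcal M_{\Lambda'}(t)/t\le n$. By Chebyshev's inequality, $n\mathsf h_{\Lambda'}(t)\le\log4+2\sqrt n$. Data processing now gives
$$\delta\le\mathsf d_\Lambda(t)\le\mathsf d_{\Lambda'}(t)=\tfrac12\log(1/x)+o(1).$$
Let $x\uparrow1$.

**Stable lattices.** Under (a), Lemma 6 gives $\mathsf d(t)\le\min\{\delta,\,t^{-2}/4\}$ for $t\ge1$. Lemma 5 and dominated convergence then give (d). Theorem 1 shows that (d) implies (e).

Finally, assume (e). For any $\epsilon\in(0,1)$, Lemma 6 and (4) give
$$\delta\le\frac{\epsilon^2}4+\int_\epsilon^1\frac{\mathcal M(t)}{2t^2}\,dt .$$
Since $\mathcal M(t)\le\min\{t,\mathcal E(t)\}$, the integral tends to zero by bounded convergence. Letting $\epsilon\downarrow0$ proves (a). ∎
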